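\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sh}{\Sigma^{1/2}}
\newcommand{\cut}[1]{\|#1\|_{\square}}

\title{Optimal removal of unknown spikes in high-dimensional\\ two-sample tests with heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
We study tests of the equality of two mean vectors when the covariance matrices are unknown, unequal and arbitrary. Large eigenvalues destroy the power of the distance-based test, and Aoshima and Yata showed how to remove a fixed number of them under a strongly spiked model. We show that a constant fraction of the sample size can be removed, whatever their magnitudes, with no eigenvalue gap and no moment beyond the second. The only assumption is that the $L_1$ and $L_2$ norms of one-dimensional projections are comparable. Our test controls its size in finite samples, in every dimension and down to exponentially small levels. In a regularized Mahalanobis distance it attains, up to a constant, the minimax separation for Gaussian data with known covariance matrices. We also prove that no test can remove more than a constant multiple of the sample size, and that finite variances alone do not allow even one spike to be removed. For samples of comparable sizes in high dimension, these results determine within a constant factor, for every pair of spectra, the sample size needed to detect a mean difference in a random direction.

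\medskip
\noindent{\it Key words and phrases:} Behrens--Fisher problem, cross-data matrix, large $p$ small $n$, minimax testing, small-ball condition, strongly spiked eigenvalue model.
\end{quotation}

\section{Introduction}

When the dimension $p$ is much larger than the sample size, a few directions of large variance can hide a difference between two mean vectors, and these directions are not known. For $i=1,2$, let $x_{i1},\dots,x_{in_i}$ be i.i.d.\ observations from a population $\pi_i$ on $\mathbb R^p$, the two samples being independent. The mean $\mu_i$ and the positive-definite covariance matrix $\Sigma_i$ of $\pi_i$ are unknown. Let $\lambda_{i1}\ge\dots\ge\lambda_{ip}$ be the eigenvalues of $\Sigma_i$, let $\Lambda_i$ be their diagonal matrix, and put $\Psi_{i(s)}=\sum_{j\ge s}\lambda_{ij}^2$. With $\delta=\mu_1-\mu_2$, the problem is to test
\begin{equation}\label{H}
H_0:\delta=0\quad\text{vs.}\quad H_1:\delta\ne0
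\end{equation}
at a level $\alpha\in(0,1/10]$. We write
\[
n=\min\{n_1,n_2\},\qquad u=\log(1/\alpha),\qquad V=\Sigma_1/n_1+\Sigma_2/n_2,
\]
and denote the eigenvalues of $V$ by $v_1\ge\dots\ge v_p$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

The distance-based statistic of Bai and Saranadasa (1996) and Chen and Qin (2010) estimates $\|\delta\|^2$ with a null standard deviation of order $\|V\|_F$. Aoshima and Yata (2018) asked which matrix $A$ should be used when $\|\delta\|^2$ is replaced by $\delta^TA\delta$. They separated the strongly spiked eigenvalue (SSE) model, in which $\lambda_{i1}^2/\tr(\Sigma_i^2)$ stays away from zero for some $i$, from the non-SSE (NSSE) model, in which both ratios tend to zero. For the NSSE model they recommended $A=I_p$. For the SSE model they estimated and removed $k_i$ eigenvectors of $\Sigma_i$, which reduces $\tr(\Sigma_i^2)$ to $\Psi_{i(k_i+1)}$ in the variance. Their theorem requires that $k_i$ be fixed and that the spikes be separated from each other and from the other eigenvalues. It also requires factorizing fourth moments, conditions on the means, and
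\begin{equation}\label{AY}
\lambda_{i1}^2/(n_i\Psi_{i(k_i+1)})\to0 .
\end{equation}
Condition (\ref{AY}) excludes the most harmful spikes. In a factor model with $\lambda_{i1}$ of order $p$ and bounded remaining eigenvalues, it forces $p/n_i\to0$.

Other tests for factor and spiked models were given by Ma, Lan and Wang (2015) and Wang and Xu (2018). Li et al.\ (2020) and Robinson and Latimer (2025) optimized shrinkage versions of Hotelling's statistic when $p/n$ converges and the data have independent components. Recent work includes a regularized test for elliptical data (Feng, Zhou and Wang (2026)), a covariance-weighted test for unequal covariances (Wang (2026)), and the maximin analysis in arXiv:2612.45183. These analyses of power are asymptotic and use structured models. Wang and Xu (2022) calibrated the distance-based statistic under arbitrary covariances, which repairs its size but leaves the spikes in its power. In finite samples, Blanchard and Fermanian (2021) obtained a squared separation of order $u\|V\|_F$ for Gaussian data, with an analogue for bounded data. Hagrass, Sriperumbudur and Li (2024) analyzed ridge-weighted statistics for bounded kernels by plugging in the sample covariance.

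In this paper, we ask how many eigenvalues can be removed when no model is imposed on the eigenstructures and the tails may be heavy. For an integer $r\ge1$, let
\begin{equation}\label{Dr}
\kappa_r=\Big(\frac1r\sum_{j>r}v_j^2\Big)^{1/2}
\quad\text{and}\quad
D_r=\delta^T(V+\kappa_rI_p)^{-1}\delta .
\end{equation}
Our main result is that, for every $r$ with $u\le r\le cn$, there is a test of size at most $\alpha$ whose power is at least $1-\alpha$ whenever
\begin{equation}\label{main}
D_r\ge C(ru)^{1/2}.
\end{equation}
The test uses no knowledge of $\Sigma_1$ or $\Sigma_2$. The constants depend only on a bound for the ratio of the $L_2$ and $L_1$ norms of projections of the data.

To read (\ref{main}), note that $v_j\le\kappa_r$ for $j>2r$. If $\delta$ lies in the span of these eigenvectors, (\ref{main}) asks that $\|\delta\|^2$ be of order $(u\sum_{j>r}v_j^2)^{1/2}$, so the first $r$ eigenvalues have disappeared. If $\delta$ lies along eigenvectors with $v_j\ge\kappa_r$, it asks for a squared Mahalanobis distance of order $(ru)^{1/2}$, as in a Gaussian problem of dimension $r$.

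\begin{remark}
The result does not come from estimating $V+\kappa_rI_p$ by its sample version. Suppose that $n_1=n_2$, that $r$ is of order $n$, and that all but a few eigenvalues of $\Sigma_i$ equal one, with $p/n\to\infty$. Then $n\kappa_r$ is of order $(p/n)^{1/2}$, whereas the noise eigenvalues of a Gaussian sample covariance matrix are of order $p/n$.
\end{remark}

Section 2 constructs the test. Section 3 gives its size and power, together with a version that needs no choice of $r$. Section 4 shows that the threshold (\ref{main}) and the order of the range of $r$ cannot be improved, and that the distributional assumption cannot be dropped. Section 5 states what remains open. All proofs are in the supplementary material.

\section{Test Procedure for Arbitrary Eigenstructures}

\subsection{Assumption}

We make one assumption on the populations.
\begin{description}
\item[(A)] For a known $L\ge1$, it holds that $(a^T\Sigma_ia)^{1/2}\le L\,E|a^T(x_{i1}-\mu_i)|$ for all $a\in\mathbb R^p$ and $i=1,2$.
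\end{description}
If every projection has kurtosis at most $L^2$, then (A) follows from H\"older's inequality. Hence (A) is implied by the basic assumption (A-i) of Aoshima and Yata (2018). It also holds for multivariate $t$ distributions with any fixed number of degrees of freedom above two, with $L$ independent of $p$. It does not require symmetry or independent components. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line.

\subsection{Construction of the Test}

Put $q=(16L)^{-2}$ and $b=\lceil C_0/q^2\rceil$, where $C_0\ge128$ is an absolute constant fixed in Lemma \ref{lem:lower}. Let $r$ be an integer with
\begin{equation}\label{range}
u\le r\le c_1n,\qquad c_1=1/(40b^2).
\end{equation}
Set $K=b\lceil u\rceil$, $K'=bK$ and $m=br$. Let $N$ be the least multiple of $K$ with $N\ge bm$.

\medskip\noindent{\bf Step 1.}
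Form $n$ disjoint batches of $\lfloor n_i/n\rfloor$ observations from the $i$th sample. Let $z_l$ be the average of the $l$th batch from $\pi_1$ minus the average of the $l$th batch from $\pi_2$. Then $z_1,\dots,z_n$ are i.i.d.\ with mean $\delta$, and their covariance matrix $\Sigma$ satisfies
\begin{equation}\label{SV}
nV\preceq\Sigma\preceq2nV .
\end{equation}

\noindent{\bf Step 2.}
Split the $z_l$ into three parts of size $\lfloor n/3\rfloor$. From disjoint pairs in the first part, form $m+2N$ differences $(z_{2l-1}-z_{2l})/\sqrt2$. Arrange them as the columns of a $p\times m$ matrix $X$ and two $p\times N$ matrices $Y$ and $Y'$. From the second part form $K$ means $\bar z_1,\dots,\bar z_K$ of disjoint blocks, and from the third form $K'$ means $\bar z_1',\dots,\bar z_{K'}'$. In each part the blocks have the largest possible common size. By (\ref{range}) there are enough observations, and the block sizes are at least $n/(8K)$ and $n/(8K')$.

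\medskip\noindent{\bf Step 3.}
Divide the columns of $Y$, and those of $Y'$, into $K$ groups of equal size. For nonempty $J\subseteq\{1,\dots,K\}$, let $Y_J$ and $Y_J'$ consist of the groups in $J$. For a matrix $G$, let
\[
\cut{G}=\max\{s^TGt:\ \|s\|_\infty\le1,\ \|t\|_\infty\le1\},
\]
and let $G^+$ be its Moore--Penrose inverse. Define
\[
\widehat A_{1J}=X(X^TY_JY_J^TX/N)^+X^T,\qquad
\mathcal A=\{I_p-XBX^T:\ B=B^T\in\mathbb R^{m\times m}\}.
\]
Choose $\widehat A_{2J}\in\mathcal A$, as a measurable function of $(X,Y,Y')$, such that
\begin{equation}\label{fit}
\cut{Y_J^T\widehat A_{2J}Y_J'}\le2\min_{A\in\mathcal A}\cut{Y_J^TAY_J'} .
\end{equation}

\noindent{\bf Step 4.}
Let $\mathcal W$ be the list of the vectors $\widehat A_{sJ}\sum_{j\in I}\bar z_j/|I|$, where $s\in\{1,2\}$ and $I,J$ are nonempty subsets of $\{1,\dots,K\}$. We reject $H_0$ if and only if
\begin{equation}\label{test}
\min_{w\in\mathcal W}\ \#\{j\le K':\ w^T\bar z_j'\le0\}<qK'/2 .
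\end{equation}

The test is invariant under a common translation of the samples. By Grothendieck's inequality, the semidefinite relaxation of $\cut{\cdot}$ is within a factor $1.8$ of that norm; see Alon and Naor (2006). Thus (\ref{fit}) can be met by a semidefinite program of size polynomial in $r$. The list has at most $2\cdot4^K\le\alpha^{-C}$ members, so the number of such programs is polynomial in $1/\alpha$.

\subsection{Choice of $A$}

An oracle would weight the data by a multiple of $(V+\kappa_rI_p)^{-1}$. The next proposition says that one of our matrices has the four properties of the oracle's matrix on which power depends.

\begin{proposition}\label{prop:A}
Assume (A) and (\ref{range}), and fix $\delta\ne0$. With probability at least $1-3\alpha/4$, a positive multiple $A$ of one of the matrices $\widehat A_{sJ}$ satisfies
\begin{equation}\label{four}
\|\Sh A\Sh\|\le C,\quad \|\Sh A\Sh\|_F\le Cr^{1/2},\quad
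\|\Sh A\delta\|^2\le C\,\delta^TA\delta,\quad n\,\delta^TA\delta\ge cD_r .
\end{equation}
\end{proposition}

The proof rests on a dichotomy. Either the $m$ features $X^Tz$ carry a fixed share of the signal, and then $\widehat A_{1J}$ works, or they do not. In the second case, a correction of $I_p$ inside the span of $X$ cancels the spikes without cancelling the signal, and (\ref{fit}) finds such a correction. No eigenvalue or eigenvector is estimated.

\begin{remark}
The members of $\mathcal A$ are allowed to be indefinite. A positive-semidefinite member dominates the projection onto the orthogonal complement of the columns of $X$, so it cannot reduce the variance more than that naive projection does. Indefiniteness is already implicit in Aoshima and Yata (2018), whose noise-reduced eigenvectors have norm greater than one.
\end{remark}

\begin{remark}
Several ingredients are known. The matrix $Y^TY'$ is the cross-data matrix of Yata and Aoshima (2010). The quantity $\kappa_r$ governs Gaussian range finders (Halko, Martinsson and Tropp (2011)) and random sections of ellipsoids (Hinrichs et al.\ (2021)). We use the small-ball method of Koltchinskii and Mendelson (2015), block means as in Lugosi and Mendelson (2019), and a deletion argument in the spirit of Janson and Ruci\'nski (2004). For tests that project one part of a sample on a direction learned from another, see Kim and Ramdas (2024). To our knowledge, the fit (\ref{fit}) and the dichotomy behind Proposition \ref{prop:A} are new.
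\end{remark}

\section{Size and Power}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
Assume (A) and (\ref{range}). For all $p$, $n_1$, $n_2$, $\Sigma_1$ and $\Sigma_2$, the test (\ref{test}) has
\[
\text{size}\le\alpha,\qquad\text{and}\qquad \text{power}\ge1-\alpha\ \text{ whenever }\ D_r\ge C(ru)^{1/2}.
\]
\end{theorem}

\subsection{Test Procedure without Choosing $r$}

For $s=0,1,\dots$, put $r_s=2^s\lceil2u\rceil$ and $\alpha_s=\alpha/\{(s+1)(s+2)\}$. The \emph{adaptive test} rejects $H_0$ if (\ref{test}) with parameters $(r_s,\alpha_s)$ rejects for some $s$ with $r_s\le c_1n$. Write
\[
\bar u(x)=u+\log\log(3+x).
\]

\begin{theorem}\label{thm:adapt}
Assume (A). The adaptive test has size at most $\alpha$. Its power is at least $1-\alpha$ if $D_r\ge C\{r\,\bar u(r)\}^{1/2}$ for at least one integer $r$ with $u\le r\le c_1n/2$.
\end{theorem}

Thus one test competes with ridge weights and with projections at the same time. For $\rho>0$, let $d_\rho=\tr\{V^2(V+\rho I_p)^{-2}\}$.

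\begin{corollary}\label{cor}
Assume (A) and $u\le cn$. The adaptive test has power at least $1-\alpha$ in each of the following cases.
\begin{enumerate}
\item[(i)] For some $\rho>0$ with $d_\rho\le cn$,
\[
\delta^T(V+\rho I_p)^{-1}\delta\ge C\{(d_\rho+u)\,\bar u(d_\rho)\}^{1/2}.
\]
\item[(ii)] For some nonzero orthogonal projection $\Pi$ of rank $p-k$ with $k\le cn$,
\[
\|\Pi\delta\|^2\ge C\,\bar u(k)^{1/2}\big\{\|\Pi V\Pi\|_F+(k+u)^{1/2}\|\Pi V\Pi\|\big\}.
\]
\end{enumerate}
\end{corollary}

For the SSE model, let $\Pi$ annihilate exactly the span of the first $k_1$ eigenvectors of $\Sigma_1$ and the first $k_2$ of $\Sigma_2$. For fixed $k_1$, $k_2$ and $\alpha$, part (ii) asks that $\|\Pi\delta\|^2$ exceed a constant multiple of $\sum_i\Psi_{i(k_i+1)}^{1/2}/n_i$. This is the order of the null standard deviation in Theorem 6 of Aoshima and Yata (2018), and $\|\Pi\delta\|^2$ is their signal $\Delta_*$ when the two spiked eigenspaces coincide. None of their conditions (A-vi) to (A-x) is used. In particular, (\ref{AY}) is not needed.

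\section{Optimality}

In this section tests may be randomized. For given centered populations, the power of a test at $\delta$ means the infimum of its rejection probability over the means with $\mu_1-\mu_2=\delta$.

\subsection{Known Covariance Matrices}

\begin{theorem}\label{thm:known}
Let the populations be Gaussian with known $\Sigma_1$ and $\Sigma_2$, and consider any test of size at most $\alpha$.
\begin{enumerate}
\item[(i)] For every $r<p$, there is a $\delta$ with $D_r=(ru)^{1/2}/2$ at which the power is at most $\alpha^{1/4}$.
\item[(ii)] Suppose that $v_j=v_1/j$ for all $j$, and let $S\ge2$ be an integer with $2^S\le p$. Then there are $r\in\{2,4,\dots,2^S\}$ and $\delta$ with $D_r\ge(r\log S)^{1/2}/3$ at which the power is at most $\alpha+S^{-1/4}$.
\end{enumerate}
\end{theorem}

By (i), Theorem \ref{thm:main} is minimax up to a constant for each pair $(\Sigma_1,\Sigma_2)$, each $r<p$ and each level in its range. Unknown eigenstructures, heteroscedasticity and heavy tails together cost only a constant factor. By (ii), the iterated logarithm in Theorem \ref{thm:adapt} cannot be omitted in general. The proof uses the classical mixture arguments of Baraud (2002) and Spokoiny (1996).

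\subsection{How Many Eigenvalues Can Be Removed}

The restriction $r\le cn$ reflects a real cost of not knowing the eigenvectors. To show this, we let $\delta$ point in a random direction. The \emph{average power at $\Delta$} is the power averaged over $\delta\sim N_p(0,\Delta I_p/p)$, so that $E\|\delta\|^2=\Delta$.

\begin{theorem}\label{thm:limit}
Fix the eigenvalues $\Lambda_1$ and $\Lambda_2$.
\begin{enumerate}
\item[(i)] Let $k$ be an integer with $u\le k\le c\min\{n,p\}$. For all populations that have these eigenvalues and satisfy (A), the test (\ref{test}) with $r=2k$ has average power at least $1-2\alpha$ if
\[
\Delta\ge C\,u^{1/2}\sum_{i=1}^2\Psi_{i(k+1)}^{1/2}/n_i .
\]
\item[(ii)] Let $n\ge\max\{10,u\}$. Suppose that a test has size at most $\alpha$ for all Gaussian populations with these eigenvalues. If
\[
\Delta\le c_0\,u^{1/2}\sum_{i=1}^2\Psi_{i(3n_i)}^{1/2}/n_i ,
\]
where $c_0>0$ is an absolute constant, then its average power is at most $1/2$ for some such populations.
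\end{enumerate}
\end{theorem}

The test in (ii) may know the eigenvalues, and the test in (i) does not. Suppose that $n_1/n_2$ is bounded above and below and that $p/n$ is large. If any test has average power above $1/2$ at $\Delta$ for Gaussian samples of sizes $(n_1,n_2)$ and all eigenvectors, then $\Delta$ exceeds the bound in (ii). Part (i) with $k=3\max\{n_1,n_2\}$ shows that our test then succeeds under (A) once both sample sizes are multiplied by a constant. In this sense the required sample size is determined for every pair of spectra.

\begin{remark}
Let $n_1=n_2$, let $\alpha$ be fixed, and let $n\to\infty$ with $p/n\to\infty$.

(a) Suppose that at most $cn$ eigenvalues are arbitrarily large and that the others are of order one. The critical $\Delta$ is of order $p^{1/2}/n$, as it is without spikes.

(b) Suppose that $\lambda_{ij}=j^{-a}$ with $a>1/2$. This is an SSE model that remains SSE after any fixed number of eigenvalues is removed. The critical $\Delta$ is of order $n^{-a-1/2}$, whereas $\|V\|_F$ is of order $n^{-1}$.

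(c) Suppose that $\lfloor n^{1/2}\rfloor$ eigenvalues equal $p$ and the others equal one. This is an NSSE model. The critical $\Delta$ is of order $p^{1/2}/n$, and $\|V\|_F$ is larger by a factor of order $n^{1/4}p^{1/2}$. Hence the choice $A=I_p$ can be far from optimal even under the NSSE model.
\end{remark}

\subsection{Necessity of a Condition Such as (A)}

Without restrictions on the populations, no nontrivial test of (\ref{H}) exists; see Bahadur and Savage (1956), and Hammouda, Minsker and Ndaoud (2026) for recent results of this kind. A variant of that argument shows that, even when all eigenvalues are known, the largest one cannot be removed under finite variances alone.

\begin{proposition}\label{prop:nec}
Suppose that a test has size at most $\alpha$ for all populations with eigenvalues $\Lambda_1$ and $\Lambda_2$. Let $0<\Delta\le u(\lambda_{11}-\lambda_{1p})/(2n_1)$. Then there are populations with these eigenvalues such that $\|\delta\|^2=\Delta$, $\Sigma_1\delta=\lambda_{1p}\delta$, and the power is at most $2\alpha^{1/2}$.
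\end{proposition}

\section{Conclusion}

Under (A), the number of eigenvalues that a two-sample test can remove is set by the sample size. It does not depend on gaps in the spectrum, on the strength of the spikes, or on the distinction between the SSE and NSSE models.

Two limitations remain. First, our constants are large and have not been optimized. The results identify what is attainable, but they do not give an exact limiting power or a procedure calibrated for small samples. Second, although Theorems \ref{thm:main} to \ref{thm:limit} hold for any ratio $n_1/n_2$, the two parts of Theorem \ref{thm:limit} are shown to match only for comparable sizes. We do not know whether of order $n_2$ spikes of $\Sigma_2$ can be removed under (A) when $n_2$ is much larger than $n_1$.

\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

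\section{Appendix A}

This appendix proves the results of Sections 2 and 3. We use the bounded differences, symmetrization and contraction inequalities, and the bound $C'(d/k)^{1/2}$, with $C'$ absolute, for the expected uniform deviation of an empirical measure of $k$ points over a class of VC dimension $d$. See Boucheron, Lugosi and Massart (2013, Chapters 6, 11 and 13). Independent random signs are denoted by $\varepsilon_j$.

Put $\gamma=1/(16L)$, so that $q=\gamma^2$. Call a random vector $\xi$ \emph{regular} if it has mean zero and covariance $I_p$, and $\Pr(a^T\xi>\gamma)\ge q$ for every unit vector $a$. We have $K\le m\le N$ and $K\le K'$. Since $C_0\ge128$,
\begin{equation}\label{small}
\exp(-q^2K/32)\le e^{-4u}\le\alpha/8 .
\end{equation}

\begin{lemma}\label{lem:reg}
Assume (A). The columns of $X$, $Y$ and $Y'$, and the block means $\bar z_j$ and $\bar z_j'$, are regular after centering and multiplication by the inverse square root of their covariance matrix.
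\end{lemma}

\begin{proof}
A unit projection $\eta$ of any of these standardized vectors has variance one. It is a sum of independent centered variables $\eta_l$ with $E|\eta_l|\ge(E\eta_l^2)^{1/2}/L$. Symmetrization, Khintchine's inequality and Jensen's inequality give
\[
E|\eta|\ge\tfrac12E\Big|\sum_l\varepsilon_l\eta_l\Big|
\ge\tfrac14E\Big(\sum_l\eta_l^2\Big)^{1/2}
\ge\tfrac14\Big\{\sum_l(E|\eta_l|)^2\Big\}^{1/2}\ge4\gamma .
\]
Since $\eta$ is centered, $2\gamma\le E\max\{\eta,0\}\le\gamma+\Pr(\eta>\gamma)^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:lower}
The following holds if $C_0$ is a sufficiently large absolute constant. Let $\xi_1,\dots,\xi_k$ be i.i.d.\ regular vectors, and let $H$ be a fixed subspace with $\dim H\le3k/b$. With probability at least $1-\exp(-q^2k/8)$,
\[
\sum_{j\in J}|a^T\xi_j|\ge\gamma qk\|a\|/4
\]
for all $a\in H$ and all $J\subseteq\{1,\dots,k\}$ with $|J|\ge(1-q/4)k$.
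\end{lemma}

\begin{proof}
The sets $\{x:a^Tx>\gamma\}$ with $a\in H$ and $\|a\|=1$ have VC dimension at most $\dim H+1$. For large $C_0$, the expected uniform deviation of their empirical frequencies is at most $q/4$. By bounded differences, the deviation is at most $q/2$ with the stated probability. Then every such set contains at least $qk/2$ of the $\xi_j$, and at least $qk/4$ of those have their index in $J$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\Xi=[\xi_1,\dots,\xi_k]$ and $\Xi'=[\xi_1',\dots,\xi_k']$ have mutually independent columns with mean zero and covariance $I_p$. For every symmetric matrix $M$,
\begin{align}
E\sup_{\|t\|\le1}\sum_j|t^TM\xi_j|&\le2k^{1/2}\|M\|_F+k\|M\|,\label{one}\\
E\cut{\Xi^TM\Xi'}&\le4k^{3/2}\|M\|_F+k^2\|M\|.\label{two}
\end{align}
\end{lemma}

\begin{proof}
For a bounded set $T\subset\mathbb R^p$, symmetrization and contraction give
\begin{equation}\label{sc}
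E\sup_{a\in T}\sum_j|a^T\xi_j|\le2E\sup_{a\in T}a^T\sum_j\varepsilon_j\xi_j+k\sup_{a\in T}\|a\| .
\end{equation}
Taking $T=\{Mt:\|t\|\le1\}$ proves (\ref{one}). For (\ref{two}), condition on $\Xi'$ and take $T=\{M\Xi's:\|s\|_\infty\le1\}$. After averaging over $\Xi'$, the first term in (\ref{sc}) is
\[
2\sum_lE\Big|\xi_l'^TM\sum_j\varepsilon_j\xi_j\Big|\le2k^{3/2}\|M\|_F .
\]
In the second term, $\sup_{a\in T}\|a\|=\sup_{\|t\|\le1}\sum_l|t^TM\xi_l'|$, to which (\ref{one}) applies.
\end{proof}

Heavy tails prevent these quantities from concentrating. The next lemma restores exponential confidence by discarding a small fraction of the data.

\begin{lemma}\label{lem:del}
Let $\omega_1,\dots,\omega_k$ be independent. For $J\subseteq\{1,\dots,k\}$, let $F(J)\ge0$ be a function of $(\omega_j)_{j\in J}$ that is nondecreasing in $J$, with $F(\emptyset)=0$. Let $0<\epsilon<1$. With probability at least $1-\exp(-\epsilon^2k/2)$, there is a set $J$ with
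\[
|J|\ge(1-\epsilon)k\quad\text{and}\quad F(J)\le(2/\epsilon)\,EF(\{1,\dots,k\}).
\]
\end{lemma}

\begin{proof}
Let $f$ be the least number of indices whose deletion makes the second inequality true. By Markov's inequality, $Ef\le k\Pr(f>0)\le\epsilon k/2$. Changing one $\omega_j$ changes $f$ by at most one, because $j$ can be deleted as well. The bounded differences inequality now bounds $\Pr(f>\epsilon k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:A}]
If $r<p$, put $\kappa=2n\kappa_r$. If $r\ge p$, take $\kappa>0$ sufficiently small. By (\ref{SV}), in both cases the squared eigenvalues of $\Sigma$ after the first $r$ sum to at most $r\kappa^2$, and
\begin{equation}\label{dD}
d:=\delta^T(\Sigma+\kappa I_p)^{-1}\delta\ge D_r/(3n).
\end{equation}
Write $\Sigma=\Sigma_++\Sigma_-$, where $\Sigma_+$ consists of the first $\min\{2r,p\}$ terms of the eigen-decomposition. Then
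\begin{equation}\label{tail}
\|\Sigma_-\|\le\kappa,\qquad\|\Sigma_-\|_F\le r^{1/2}\kappa .
\end{equation}
Write $X=\Sh\Xi_0$, $Y=\Sh\Xi$ and $Y'=\Sh\Xi'$. The columns of $\Xi_0$, $\Xi$ and $\Xi'$ are i.i.d.\ and regular. Let $P$ be the orthogonal projection onto the range of $\Sh X$. We shall apply Lemmas \ref{lem:lower} and \ref{lem:del} three times each. By (\ref{small}), each application fails with probability at most $\alpha/8$.

\medskip\noindent{\it (a) The span of $X$.}
Let $H$ be spanned by $\Sh\delta$ and the range of $\Sigma_+$, so that $\dim H\le3r=3m/b$. Apply Lemma \ref{lem:lower} to $H$ and the columns $\xi_j$ of $\Xi_0$. Apply Lemma \ref{lem:del} with $\epsilon=q/4$ to $F(J)=\sup_{\|t\|\le1}\sum_{j\in J}|t^T\Sigma_-\xi_j|$. By (\ref{one}) and (\ref{tail}), we obtain a set $J_0$ such that
\[
\sum_{j\in J_0}|a^T\xi_j|\ge cm\|a\|\quad(a\in H),\qquad
\sum_{j\in J_0}|g^T\Sigma_-\xi_j|\le Cm\kappa\|g\|\quad(g\in\mathbb R^p).
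\]
Suppose that $t\in\mathbb R$ and $g\in\mathbb R^p$ satisfy $X^T(t\delta-\Sh g)=0$. The vector $a=t\Sh\delta-\Sigma_+g$ belongs to $H$, and $a^T\xi_j=g^T\Sigma_-\xi_j$ for every $j$. Hence $\|a\|\le C\kappa\|g\|$. Together with (\ref{tail}), this proves
\begin{equation}\label{key}
X^T(t\delta-\Sh g)=0\quad\Longrightarrow\quad\|t\Sh\delta-\Sigma g\|\le C\kappa\|g\| .
\end{equation}
The case $t=0$ gives
\begin{equation}\label{rf}
\|\Sigma(I_p-P)\|\le C\kappa .
\end{equation}
From now on, let $g=P\Sigma^{-1/2}\delta$ and $\delta_0=\delta-\Sh g=\Sh(I_p-P)\Sigma^{-1/2}\delta$. The definition of $P$ and the case $t=1$ of (\ref{key}) give
\begin{equation}\label{d0}
X^T\delta_0=0,\qquad\|\Sh\delta_0\|\le C\kappa\|g\| .
\end{equation}
For $y=(\Sigma+\kappa I_p)^{-1}\delta$, we have both $d=y^T\Sh g+y^T\delta_0$ and $d=y^T\Sigma y+\kappa\|y\|^2$. Schwarz's inequality therefore yields
\begin{equation}\label{split}
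d\le\|g\|^2+\|\delta_0\|^2/\kappa .
\end{equation}

We now condition on $X$. The range of $P$ has dimension at most $m\le N/b$. Applying Lemma \ref{lem:lower} to $\Xi$ and to $\Xi'$, we get
\begin{equation}\label{l1}
\|\Xi_J^Ta\|_1\ge cN\|a\|\quad\text{and}\quad\|\Xi_J'^Ta\|_1\ge cN\|a\|
\end{equation}
for all $a=Pa$ and all $J\subseteq\{1,\dots,K\}$ with $|J|\ge(1-q/4)K$.

\medskip\noindent{\it (b) The matrix $\widehat A_{2J}$.}
Write $M(A)=\Sh A\Sh$. As $A$ ranges over $\mathcal A$, the matrix $M(A)$ ranges over all $\Sigma-R$ with $R=R^T=PRP$. For such a matrix, $M(A)-\Sigma_-$ has rank at most $2r+m$. Thus (\ref{tail}) gives
\begin{equation}\label{frob}
\|M(A)\|_F\le Cr^{1/2}\{\|M(A)\|+\kappa\}\qquad(A\in\mathcal A).
\end{equation}
Let $A_0\in\mathcal A$ be defined by
\[
M(A_0)=\Sigma-P\Sigma P=\Sigma(I_p-P)+(I_p-P)\Sigma P .
\]
By (\ref{rf}) and (\ref{frob}), $\|M(A_0)\|\le C\kappa$ and $\|M(A_0)\|_F\le Cr^{1/2}\kappa$. Apply Lemma \ref{lem:del} with $\epsilon=q/4$ to $F(J)=\cut{Y_J^TA_0Y_J'}$, where $\omega_j$ consists of the $j$th groups of $Y$ and $Y'$. This function is nondecreasing in $J$, since passing to a submatrix cannot increase $\cut{\cdot}$. By (\ref{two}), some $J$ with $|J|\ge(1-q/4)K$ has $F(J)\le CN^2\kappa$.

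For this $J$, put $\widehat A=\widehat A_{2J}$ and $R=M(\widehat A)-M(A_0)$. By (\ref{fit}) and the triangle inequality, $\cut{\Xi_J^TR\,\Xi_J'}\le3F(J)$. Since $R=PRP$, two applications of (\ref{l1}) give
\[
\cut{\Xi_J^TR\,\Xi_J'}
\ge cN\max_{\|s\|_\infty\le1}\|R\,\Xi_J's\|
=cN\max_{\|t\|\le1}\|\Xi_J'^TRt\|_1\ge c^2N^2\|R\| .
\]
Therefore $\|R\|\le C\kappa$, and by (\ref{frob}),
\begin{equation}\label{Mhat}
\|M(\widehat A)\|\le C\kappa,\qquad\|M(\widehat A)\|_F\le Cr^{1/2}\kappa .
\end{equation}
By (\ref{d0}), $\widehat A\delta_0=\delta_0$. It follows that
\[
\Sh\widehat A\delta=\Sh\delta_0+M(\widehat A)g,\qquad
\delta^T\widehat A\delta=\|\delta_0\|^2+2g^T\Sh\delta_0+g^TM(\widehat A)g .
\]
Using (\ref{d0}), (\ref{split}) and (\ref{Mhat}), we find a constant $C_*$, depending only on $L$, such that
\begin{equation}\label{sig}
\|\Sh\widehat A\delta\|\le C\kappa\|g\|,\qquad
\delta^T\widehat A\delta\ge\kappa\,(d-C_*\|g\|^2).
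\end{equation}
If $\|g\|^2\le d/(2C_*)$, then (\ref{dD}), (\ref{Mhat}) and (\ref{sig}) show that $A=\widehat A/\kappa$ satisfies (\ref{four}).

\medskip\noindent{\it (c) The matrix $\widehat A_{1J}$.}
Suppose that $\|g\|^2>d/(2C_*)$. Apply Lemma \ref{lem:del} with $\epsilon=q/4$ to $F(J)=\|\Xi_J^Tg\|^2$, whose expectation for the full index set is $N\|g\|^2$. For the resulting set $J$, the matrix $S=P\Xi_J\Xi_J^TP/N$ satisfies $g^TSg\le C\|g\|^2$. By (\ref{l1}) and Schwarz's inequality, $S\succeq cP$.

Take $A=\widehat A_{1J}$ and put $U=\Sh X$. Since $S$ is positive definite on the range of $U$,
\[
M(A)=U(U^TSU)^+U^T=S^+ .
\]
This matrix has norm at most $C$ and rank at most $m$, which gives the first two bounds in (\ref{four}). Next, $\Sh A\delta=S^+g$ and $\delta^TA\delta=g^TS^+g$, which gives the third. Finally,
\[
g^TS^+g\ge\|g\|^4/(g^TSg)\ge c\|g\|^2\ge cd,
\]
and the fourth bound follows from (\ref{dD}).
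\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First let $\delta=0$. The list $\mathcal W$ is independent of the third part of the sample. For each fixed $w$, including $w=0$, Lemma \ref{lem:reg} gives $\Pr(w^T\bar z_j'\le0)\ge q$. By Hoeffding's inequality and a union bound, the size is at most
\[
2\cdot4^K\exp(-q^2K'/2)\le2\cdot4^Ke^{-64K}\le\alpha .
\]

Now let $\delta\ne0$. Condition on a first part for which Proposition \ref{prop:A} supplies a matrix $A$. Put
\[
M=\Sh A\Sh,\qquad Q=n\,\delta^TA\delta,\qquad h=r^{1/2}+Q^{1/2}.
\]
Write $\bar z_j=\delta+\sigma\Sh\xi_j$, where $\sigma^2\le8K/n$ and the $\xi_j$ are regular. For $I\subseteq\{1,\dots,K\}$, define
\[
F(I)=\sup_{\|t\|\le1}\sum_{j\in I}|t^TM\xi_j|+(n/K)^{1/2}\sum_{j\in I}|\delta^TA\Sh\xi_j| .
\]
By (\ref{one}), (\ref{four}) and $K\le br$, we have $EF(\{1,\dots,K\})\le CK^{1/2}h$. Apply Lemma \ref{lem:del} with $\epsilon=1/2$. Except with probability $\alpha/8$, there is a set $I$ with $|I|\ge K/2$ and $F(I)\le CK^{1/2}h$.

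The vector $w=A\sum_{j\in I}\bar z_j/|I|$ is a positive multiple of a member of $\mathcal W$. It satisfies
\begin{align*}
\|\Sh w\|&\le\|\Sh A\delta\|+2\sigma F(I)/K\le Ch/n^{1/2},\\
w^T\delta&\ge\delta^TA\delta-2\sigma(K/n)^{1/2}F(I)/K\ge(Q-Cu^{1/2}h)/n .
\end{align*}
Given $w$, the standard deviation of $w^T\bar z_j'$ is at most $(8K'/n)^{1/2}\|\Sh w\|\le Cu^{1/2}h/n$.

Recall that $Q\ge cD_r$ and $r\ge u$. Hence $Q/(u^{1/2}h)$ exceeds any prescribed constant if $D_r/(ru)^{1/2}$ exceeds a sufficiently large constant. Chebyshev's inequality then gives $\Pr(w^T\bar z_j'\le0\mid w)\le q/4$. By Hoeffding's inequality, (\ref{test}) holds except with probability $\exp(-q^2K'/8)\le\alpha/8$. The three failure probabilities sum to at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
We have $\sum_s\alpha_s=\alpha$ and $\log(1/\alpha_s)\le r_s$. Thus Theorem \ref{thm:main} applies to each component test, and the size is at most $\alpha$. Given $r$, take the least $s$ with $r_s\ge r$. Then $r_s\le2r$ and $2^s\le r$, so that $\log(1/\alpha_s)\le C\bar u(r)$. Since $\kappa_{r_s}\le\kappa_r$, we have $D_{r_s}\ge D_r$. Hence the $s$th component has the required power.
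\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), take $r=\lceil\max\{4d_\rho,u\}\rceil$. At most $4d_\rho$ eigenvalues of $V$ exceed $\rho$. Therefore $v_j\le\rho$ for $j>r$, and $\sum_{j>r}v_j^2\le4\rho^2d_\rho\le r\rho^2$. Thus $\kappa_r\le\rho$ and $D_r\ge\delta^T(V+\rho I_p)^{-1}\delta$. Since $r\le C(d_\rho+u)$ and $\bar u(r)\le C\bar u(d_\rho)$, Theorem \ref{thm:adapt} applies.

For (ii), take $r=\lceil\max\{2k,u\}\rceil$. The matrix $V-\Pi V\Pi$ has rank at most $2k$, so the Eckart--Young theorem gives $r^{1/2}\kappa_r\le\|\Pi V\Pi\|_F$. By Schwarz's inequality,
\[
D_r\ge\frac{\|\Pi\delta\|^4}{\delta^T\Pi(V+\kappa_rI_p)\Pi\delta}\ge\frac{\|\Pi\delta\|^2}{\|\Pi V\Pi\|+\kappa_r}.
\]
Since $r\le C(k+u)$ and $\bar u(r)\le C\bar u(k)$, Theorem \ref{thm:adapt} applies again.
\end{proof}

\section{Appendix B}

This appendix proves the results of Section 4.

\begin{proof}[Proof of Theorem \ref{thm:known}]
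Given $\delta$, take $\mu_1=\Sigma_1V^{-1}\delta/n_1$ and $\mu_2=-\Sigma_2V^{-1}\delta/n_2$. The likelihood ratio with respect to $\mu_1=\mu_2=0$ is
\[
\exp\{\delta^TV^{-1}(\bar x_1-\bar x_2)-\delta^TV^{-1}\delta/2\},
\]
where $\bar x_i$ are the sample means. Work in an eigenbasis of $V$. If the coordinates of $\delta$ are $\varepsilon_j(v_ja_j)^{1/2}$ with $a_j\ge0$, the likelihood ratio of the mixture over the signs has null second moment
\begin{equation}\label{cosh}
\prod_j\cosh a_j\le\exp\Big(\sum_ja_j^2/2\Big).
\end{equation}

For (i), let $f_j=v_j/(v_j+\kappa_r)$ and $d=\sum_jf_j^2$. If $v_r\ge\kappa_r$, then $f_j\ge1/2$ for $j\le r$. Otherwise $f_j\ge v_j/(2\kappa_r)$ for $j>r$. In both cases $d\ge r/4$. Take $a_j=tf_j$ with $td=(ru)^{1/2}/2$. Every $\delta$ in the mixture has $D_r=td$, and (\ref{cosh}) is at most $e^{u/2}$. By Schwarz's inequality, the rejection probability under the mixture is at most $(\alpha e^{u/2})^{1/2}=\alpha^{1/4}$.

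For (ii), let $r=2^s$ with $1\le s\le S$. Take $a_j=(2r^{-1}\log S)^{1/2}$ for $r/2<j\le r$, and $a_j=0$ otherwise. Since $\kappa_r\le v_r$, we have $D_r\ge\sum_ja_j/2\ge(r\log S)^{1/2}/3$. Under the null, the $S$ mixture likelihood ratios are independent with mean one. By (\ref{cosh}), each has second moment at most $S^{1/2}$. Their average therefore has variance at most $S^{-1/2}$, so the rejection probability under the average mixture is at most $\alpha+S^{-1/4}$.
\end{proof}

For laws $Q_1\ll Q_0$, write $\mathcal R(Q_1,Q_0)=\int(dQ_1/dQ_0)^2\,dQ_0$. This quantity is multiplicative over products and does not increase under measurable maps.

\begin{lemma}\label{lem:shift}
Let $y$ be a Gaussian vector with any mean, whose covariance matrix has eigenvalues $\ell_1\ge\ell_2\ge\cdots$ with $\ell_6>0$. For $x\ge0$, let $Q_x$ be the law of $\|y\|^2+x$. Then
\[
\mathcal R(Q_x,Q_0)\le\exp\Big(3x^2\Big/\sum_{j\ge6}\ell_j^2\Big).
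\]
\end{lemma}

\begin{proof}
The square of an $N(a,\ell)$ variable has Laplace transform
\[
t\mapsto(1+2\ell t)^{-1/2}\exp\{-a^2t/(1+2\ell t)\}.
\]
The second factor is the transform of a compound Poisson law. For $0<\ell'\le\ell$, the function $\{(1+2\ell't)/(1+2\ell t)\}^{1/2}$ is the transform of the infinitely divisible law with L\'evy density $\{e^{-s/(2\ell)}-e^{-s/(2\ell')}\}/(2s)\ge0$. Hence this square has the law of $\ell'\chi_1^2$ plus an independent variable.

Group the principal coordinates of $y$ in sixes. Then $\|y\|^2$ has the law of $\sum_j2\ell_{6j}\Gamma_j$ plus an independent variable, where the $\Gamma_j$ are i.i.d.\ gamma variables with shape $3$ and scale $1$. We have $E\Gamma_1^{-1}=E\Gamma_1^{-2}=1/2$, and $(1+s)^{-2}\le1-2s+3s^2$ for $s\ge0$. For $a\ge0$, the value of $\mathcal R$ at the laws of $\Gamma_1+a$ and $\Gamma_1$ is therefore
\[
e^aE(1+a/\Gamma_1)^{-2}\le e^a(1-a+3a^2/2)\le e^{3a^2/2}.
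\]
Shift $\Gamma_j$ by $a_j=x\ell_{6j}/(2\sum_l\ell_{6l}^2)$, which shifts the sum by $x$. It remains to use $6\sum_l\ell_{6l}^2\ge\sum_{j\ge6}\ell_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
For (i), subtract the first $k$ terms of the eigen-decomposition of each $\Sigma_i$. The Eckart--Young theorem gives $r^{1/2}\kappa_r\le\sum_i\Psi_{i(k+1)}^{1/2}/n_i$. Since $v_j\le\kappa_r$ for $j>2r$, the variable $D_r$ is at least $\Delta/(2p\kappa_r)$ times a $\chi^2_{p-2r}$ variable. For small $c$, this $\chi^2$ variable exceeds $p/4$ with probability at least $1-e^{-p/32}\ge1-\alpha$. On that event $D_r\ge\Delta/(8\kappa_r)$, and Theorem \ref{thm:main} applies.

In the proof of (ii), all constants are absolute.

\medskip\noindent{\it (a) Reduction.}
By symmetry, assume that $i=1$ gives the larger term in the bound on $\Delta$. Write $\nu=n_1$, $\Lambda=\Lambda_1$, $\lambda_j=\lambda_{1j}$ and $\Psi=\Psi_{1(3\nu)}$. We may assume $\Delta>0$, so that $p\ge3\nu$. Put $t=\nu\Delta$ and $s=t/p$. Then
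\begin{equation}\label{t}
t\le2c_0(u\Psi)^{1/2}.
\end{equation}
Fix $\pi_2=N_p(0,\Lambda_2)$ and take $\mu_1=\delta$. Average the test over the second sample and over a Haar orthogonal matrix $O$ applied to the first sample. Call the result $\phi$. At $\Sigma_1=\Lambda$, its size is at most $\alpha$. Since $\delta$ is isotropic, its average rejection probability $\beta$ at $\Sigma_1=\Lambda$ is the mean over $O$ of the average rejection probability of the original test at $\Sigma_1=O\Lambda O^T$. It suffices to prove $\beta\le1/2$.

By Helmert's transformation, the first sample is equivalent to $(W,y+\theta)$. Here $y$ and the $\nu-1$ columns of $W$ are i.i.d.\ $N_p(0,\Lambda)$, and $\theta\sim N_p(0,sI_p)$ is independent of them. Under the null, $\theta=0$. Let $\Pi$ be the orthogonal projection onto the range of $W$. Being orthogonally invariant, $\phi$ is a function of the Gram matrix. Hence we can write it as
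\[
\phi\big(W,\ \Pi(y+\theta),\ \|(I_p-\Pi)(y+\theta)\|^2\big).
\]
Write $y=y_0+\zeta e$, where $y_0=\Pi y$, $\zeta\in\mathbb R$, and the unit vector $e$ is a measurable function of the line spanned by $(I_p-\Pi)y$. Then
\[
\|(I_p-\Pi)(y+\theta)\|^2=(\zeta+\eta)^2+T,\qquad \eta=e^T\theta .
\]
Given $(W,y)$, the variables $\Pi\theta\sim N_p(0,s\Pi)$, $\eta\sim N(0,s)$ and $T\sim s\chi^2_{p-\nu}$ are independent. Define
\[
\beta_1=E\big[\phi(W,y_0+\Pi\theta,\zeta^2+T)\,1_{\{T\le10t\}}\big],\qquad
\beta_2=E\big[\phi(W,y_0,\zeta^2+T)\,1_{\{T\le10t\}}\big].
\]
We compare $\beta$ with $\beta_1$, then $\beta_1$ with $\beta_2$, and then $\beta_2$ with $\alpha$.

\medskip\noindent{\it (b) The smallest eigenvalue of the Gram matrix.}
Let $Z=\Lambda^{-1/2}[W,y]$, and let $\omega$ be the smallest eigenvalue of $Z^T\Lambda Z$. Then
\begin{equation}\label{geo}
\zeta^2\ge\omega,\qquad x^T\Lambda^{-1}x\le\|Z\|^2/\omega\quad\text{for all unit $x$ in the range of $[W,y]$.}
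\end{equation}
Put $\tau=\sum_{j\ge2\nu}\lambda_j$. Since $\lambda_{3\nu}\le\tau/\nu$, we have $\Psi\le\tau^2/\nu$.

Cut $Z$ into consecutive complete blocks $Z_l$ of $2\nu$ rows, and let $\omega_l$ be the smallest eigenvalue of $Z_l^TZ_l$. Proposition 10.4 of Halko, Martinsson and Tropp (2011) gives
\[
\Pr\{\omega_l^{-1/2}\ge3x(2\nu)^{1/2}/(\nu+1)\}\le x^{-(\nu+1)}\qquad(x\ge1).
\]
As $\nu\ge10$, it follows that $E\omega_l^{-4}\le C\nu^{-4}$. We have $\omega\ge\sum_l\lambda_{2\nu l}\,\omega_l$ and $2\nu\sum_l\lambda_{2\nu l}\ge\tau$. Jensen's inequality gives $E\omega^{-4}\le C\tau^{-4}$. Since $E\|Z\|^8\le Cp^4$, Schwarz's inequality and (\ref{t}) yield
\begin{equation}\label{mom}
E\{s(p+\|Z\|^2)/\omega\}^2\le Ct^2/\tau^2\le Cc_0^2u/\nu\le Cc_0^2 .
\end{equation}

\noindent{\it (c) Removing $\eta$.}
By polar coordinates in the range of $I_p-\Pi$, the conditional density of $\zeta$ given $(W,y_0,e)$ is
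\[
f(\zeta)\propto|\zeta|^{p-\nu}\exp\{-(y_0+\zeta e)^T\Lambda^{-1}(y_0+\zeta e)/2\},\qquad\zeta\in\mathbb R .
\]
Because $p-\nu\ge20$, integration by parts shows that its Fisher information is
\[
\mathcal I=\int(f')^2/f=e^T\Lambda^{-1}e+(p-\nu)E(\zeta^{-2}\mid W,y_0,e).
\]
A shift by $\eta$ changes $f$ by at most $|\eta|\int|f'|\le|\eta|\mathcal I^{1/2}$ in $L_1$. By (\ref{geo}) and (\ref{mom}), $sE\mathcal I\le Cc_0$. Also $\Pr(T>10t)\le1/10$. Therefore
\begin{equation}\label{b1}
\beta\le\beta_1+1/10+Cc_0^{1/2}.
\end{equation}

\noindent{\it (d) Removing $\Pi\theta$.}
The numbers $\beta_1$ and $\beta_2$ are expectations of the same $[0,1]$-valued function at $(W,y+\Pi\theta,T)$ and at $(W,y,T)$. Given $W$, the middle vectors have laws $N_p(0,\Lambda+s\Pi)$ and $N_p(0,\Lambda)$. Let $a_j$ be the nonzero eigenvalues of $s\Lambda^{-1/2}\Pi\Lambda^{-1/2}$. There are fewer than $\nu$ of them, and $a_j\le s\|Z\|^2/\omega$ by (\ref{geo}). By (\ref{mom}), the Kullback--Leibler divergence of the first joint law from the second is
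\[
\mathcal K=\tfrac12E\sum_j\{a_j-\log(1+a_j)\}\le\tfrac14E\sum_ja_j^2\le Cc_0^2u .
\]
Pinsker's inequality and the data processing inequality give
\begin{equation}\label{b2}
\beta_1\le\beta_2+\mathcal K^{1/2},\qquad\beta_1\log(1/\beta_2)\le\mathcal K+\log2 .
\end{equation}

\noindent{\it (e) Removing $T$.}
Given $(W,y_0)$, the vector $y-y_0$ is Gaussian with covariance matrix $\Lambda-\Lambda W(W^T\Lambda W)^{-1}W^T\Lambda$. By interlacing, the eigenvalues of this matrix satisfy $\ell_j\ge\lambda_{j+\nu-1}$ for $j\le p-\nu+1$. Hence $\sum_{j\ge6}\ell_j^2\ge\Psi$.

Apply Lemma \ref{lem:shift} conditionally on $(W,y_0)$. For $0\le x\le10t$, the value of $\mathcal R$ at the laws of $(W,y_0,\zeta^2+x)$ and $(W,y_0,\zeta^2)$ is at most $\exp(300t^2/\Psi)\le\exp(Cc_0^2u)$. The second of these is the null law, and $T$ is independent of $(W,y)$. Schwarz's inequality, applied to the likelihood ratio and to the likelihood ratio minus one, gives
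\begin{equation}\label{b3}
\beta_2\le\{\alpha\exp(Cc_0^2u)\}^{1/2},\qquad\beta_2\le\alpha+\{\exp(Cc_0^2u)-1\}^{1/2}.
\end{equation}

Now choose $c_0$ small. If $u\le20$, the additive bounds in (\ref{b2}) and (\ref{b3}) give $\beta_1\le\alpha+Cc_0\le1/4$. If $u>20$, then $\beta_2\le\alpha^{1/4}$, and (\ref{b2}) gives $\beta_1\le4(\mathcal K+\log2)/u\le1/4$. In both cases (\ref{b1}) gives $\beta\le1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nec}]
Let $e_1,\dots,e_p$ be the standard basis, put $a=\lambda_{11}-\lambda_{1p}$, and fix $\pi_2=N_p(0,\Lambda_2)$. Let $y\sim N_p(0,\Lambda_1-ae_1e_1^T)$. Let $\beta$ be the rejection probability when $\pi_1$ is the law of $y+\Delta^{1/2}e_p$.

Let $\eta$ be independent of $y$, equal to $\Delta^{1/2}$ with probability $a/(a+\Delta)$, and equal to $-a/\Delta^{1/2}$ otherwise. It has mean zero and variance $a$. The law of $y+\eta e_p$ is thus a null population with eigenvalues $\Lambda_1$. Restricting to samples in which $\eta=\Delta^{1/2}$ every time, we get
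\[
\alpha\ge(1+\Delta/a)^{-n_1}\beta\ge e^{-u/2}\beta ,
\]
so $\beta\le\alpha^{1/2}$.

Finally, let $\eta'$ be independent of $y$, symmetric with variance $a$, and nonzero with probability at most $\alpha^{1/2}/n_1$. The law of $y+\Delta^{1/2}e_p+\eta'e_1$ has mean $\Delta^{1/2}e_p$ and covariance matrix $\Lambda_1$. When $\pi_1$ is this law, the rejection probability is at most $\beta+\alpha^{1/2}\le2\alpha^{1/2}$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace{-1.5em}Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. {\it SIAM J. Comput.} {\bf35}, 787--803.

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. {\it Statist. Sinica} {\bf28}, 43--62. arXiv:1602.02491.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} {\bf27}, 1115--1122.

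Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica} {\bf6}, 311--329.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. {\it Bernoulli} {\bf8}, 577--606.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} {\bf38}, 808--835.

Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.

Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. {\it Ann. Statist.} {\bf52}, 1076--1101.

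Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. {\it SIAM Rev.} {\bf53}, 217--288.

Hammouda, I., Minsker, S. and Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Hinrichs, A., Krieg, D., Novak, E., Prochno, J. and Ullrich, M. (2021). Random sections of ellipsoids and the power of random information. {\it Trans. Amer. Math. Soc.} {\bf374}, 8691--8713.

Janson, S. and Ruci\'nski, A. (2004). The deletion method for upper tail estimates. {\it Combinatorica} {\bf24}, 615--640.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli} {\bf30}, 683--711.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. {\it Int. Math. Res. Not.} {\bf2015}, 12991--13008.

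Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. {\it Ann. Statist.} {\bf48}, 1815--1847.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. {\it Ann. Statist.} {\bf47}, 783--794.

Ma, Y., Lan, W. and Wang, H. (2015). A high dimensional two-sample test under a low dimensional factor structure. {\it J. Multivariate Anal.} {\bf140}, 162--170.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. {\it Ann. Statist.} {\bf24}, 2477--2498.

Wang, P. (2026). A covariance-weighted F-type test for the high-dimensional two-sample Behrens--Fisher problem. arXiv:2612.01697.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. {\it Biometrika} {\bf109}, 1117--1132.

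Wang, R. and Xu, X. (2018). On two-sample mean tests under spiked covariances. {\it J. Multivariate Anal.} {\bf167}, 225--249.

When does covariance adjustment cost power in high-dimensional two-sample mean tests? Preprint, arXiv:2612.45183.

Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it J. Multivariate Anal.} {\bf101}, 2060--2077.

\endgroup
\end{document}
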